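\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,tikz,enumerate}
\usepackage[noadjust]{cite}
\allowdisplaybreaks[2]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hS}{\hat{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Semantic Compression with Side Information: The Worst-Case Cost of Classifying from a Finite-Alphabet Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semantic rate-distortion function of Guo et al.\ lets the decoder output the semantic estimate itself. In the system that motivates it, the estimate comes from a classifier that sees only the reconstruction. We determine how much extra rate this can require, in the worst case over finite memoryless sources and tasks, when the classifier may process the whole reconstructed block.

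Suppose the task-relevant observation has $N$ letters and is reproduced in the same alphabet with Hamming distortion $D$. The worst-case penalty is $\frac D2\log\frac{N}{\log N}+O(1)$ bits per symbol, uniformly in $N$ and $D$, and it occurs for sources whose semantic rate-distortion function is zero. With side information $Y$, the penalty is at most $(3-2\sqrt2)H(Y)+1$, and Reed--Solomon codes show that the coefficient is optimal. Without side information, its supremum over all alphabet sizes is exactly the binary entropy of $D$. With at most $N$ labels, it is at most two bits. If Hamming distortion is replaced by an arbitrary measure vanishing on the diagonal, the worst case becomes $\log\frac{N}{\log N}+O(1)$.
\end{abstract}

\begin{IEEEkeywords}
Semantic communication, side information, rate loss, implicit communication, rate-distortion function.
\end{IEEEkeywords}

\section{Introduction}
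Shannon's rate-distortion function~\cite{Shannon} gives the least rate at which a memoryless source can be described with a prescribed fidelity. Gray~\cite{Gray} treated side information known at both terminals, and Wyner and Ziv~\cite{WZ} treated side information known only to the decoder. Zamir~\cite{Zamir} then asked how far apart these two answers can be, and showed that under squared error they never differ by more than half a bit. A bound of this kind tells us when a simpler model can stand in for a harder one.

In semantic compression the receiver also wants a latent variable that the encoder cannot observe. This leads to indirect source coding~\cite{Wits} with two distortion constraints~\cite{LZP,SK}. Guo, Wang, Han, Wu, Bai and Han~\cite{Guo} added side information and a background segment to model video; see also~\cite{Guo2}. In their system, shown in Fig.~\ref{fig:model}, a classifier infers the latent variable from the reconstruction. For simplicity they assume a \emph{perfect classifier}, meaning that the decoder may output the inference directly, and they find the rate-distortion function of this direct model. The actual classifier sees neither the stored message nor the side information. For the original system their function is therefore a lower bound.

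Several related results are known. Harell et al.~\cite{Harell} showed that running a task on a reconstructed input needs no more rate than decoding its features directly, provided every task output is produced by some input. That result has no side information and no fidelity constraint on the reconstruction. Rate-distortion-classification functions~\cite{WWMZ,LAUY} include such a constraint, but judge classification on single reconstructed symbols. A block classifier can do better, because the decoder can signal to it through the reconstruction. Such signalling was analyzed by Gossner, Hern\'andez and Neyman~\cite{GHN} and by Cuff and Zhao~\cite{CZ}. The cascade with side information at the first two nodes and an explicit second link was solved by Permuter and Weissman~\cite{PW}. These works lead to an optimization problem for the rate, but do not say how far its value can be from that of the direct model. We know of no earlier estimate of this difference.

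\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\footnotesize,box/.style={draw,minimum height=7mm}]
\node (x) at (0,0) {$X_1^n,X_2^n$};
\node[box] (e) at (1.6,0) {Encoder};
\node[box] (d) at (3.4,0) {Decoder};
\node[box] (c) at (6.1,0) {Classifier};
\node (s) at (7.4,0) {$\hS^n$};
\node (y) at (0,-0.9) {$Y^n$};
\draw[->] (x)--(e); \draw[->] (e)--node[above]{$W$}(d);
\draw[->] (d)--node[above]{$\hX_1^n,\hX_2^n$}(c); \draw[->] (c)--(s);
\draw[->] (y)-|(e); \draw[->] (y)-|(d);
\end{tikzpicture}
\caption{The cascade model. In the direct model the decoder outputs $\hS^n$.}
\label{fig:model}
\end{figure}

We call the difference the \emph{rate penalty} and find its worst case. All alphabets are finite, and the task-relevant observation is reproduced in its own $N$-letter alphabet. The first three results below assume that it is reproduced with Hamming distortion $D$.
\begin{enumerate}[1)]
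\item The worst-case penalty is $\frac D2(\log N-\log\log N)+O(1)$. It is reached by sources for which the direct model needs no bits at all.
\item The penalty is at most $(3-2\sqrt2)H(Y)+1$, and the coefficient is optimal for every $D>0$. This comes from an explicit bound in terms of the entropies of the observation and of the side information $Y$.
\item Without side information, the supremum of the penalty over all $N$ is exactly the binary entropy $h_b(D)$. With at most $N$ labels, the penalty is at most $2h_b(D)$.
\item Over all distortion measures vanishing on the diagonal, the worst case is $\log N-\log\log N+O(1)$.
\end{enumerate}
The main step is the upper bound in the first result. It rests on a coupling that lets the classifier use a small part of the side information, for any source and any task.

Section~\ref{sec:form} sets up the two models, and Section~\ref{sec:main} states the results and the tools behind the upper bounds. The extremal sources are constructed in Sections~\ref{sec:lists}--\ref{sec:nosi}. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

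\section{Problem Formulation and Preliminaries}\label{sec:form}
\subsection{Problem Formulation}
Logarithms are to base $2$. As in~\cite{Guo}, the memoryless source $(S,X_1,X_2,Y)$ has finite alphabets and satisfies the Markov chain $S-X_1-(X_2,Y)$. Here $S$ is the semantic variable, $X_1$ the task-relevant observation, $X_2$ the background and $Y$ the side information. The reproduction alphabets $\hat\cX_1,\hat\cX_2,\hat\cS$ are finite, and the distortion measures $d_1,d_2,d_s$ are finite and nonnegative. Elements of $\hat\cS$ are called \emph{labels}. Throughout, we assume
\begin{equation}\label{eq:standing}
\hat\cX_1=\cX_1,\quad |\cX_1|=N\ge2,\quad d_1(x,x)=0\ \text{ for all }x,
\end{equation}
and we write
\[
\ell=\log N,\qquad \Lambda=\ell-\log\ell .
\]

A \emph{cascade code} of length $n$ consists of three arbitrary maps
\begin{align*}
W&=f(X_1^n,X_2^n,Y^n),\\
(\hX_1^n,\hX_2^n)&=\varphi(W,Y^n),\qquad \hS^n=\psi(\hX_1^n,\hX_2^n).
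\end{align*}
Its rate is $\frac1n$ times the logarithm of the number of messages. Let $R_c$ be the infimum of the limiting rates of code sequences whose expected per-letter distortions have upper limits at most $D_1,D_2,D_s$. Let $R$ be the same quantity in the \emph{direct model}, where $\hS^n$ may be any function of $(W,Y^n)$.

An \emph{instance} is a source, distortion measures satisfying \eqref{eq:standing}, and a triple $(D_1,D_2,D_s)$ with $R<\infty$. Its rate penalty is
\[
\Delta=R_c-R\ge0 .
\]
It is a \emph{Hamming instance} if $d_1$ is Hamming distortion and $D_1\in[0,1]$. This places no condition on $d_2$ or $d_s$.

\subsection{Preliminaries}
\subsubsection{The direct model}
Put $d_s'(x,t)=\bE[d_s(S,t)|X_1=x]$, and let $s^*(x)$ be a label minimizing $d_s'(x,\cdot)$. By \cite[Theorem~1]{Guo},
\begin{equation}\label{eq:R}
R=\min I(X_1,X_2;\hX_1,\hX_2,\hS|Y),
\end{equation}
where the minimum is over test channels $p(\hat x_1,\hat x_2,\hat s|x_1,x_2,y)$ with $\bE d_1\le D_1$, $\bE d_2\le D_2$ and $\bE d_s'(X_1,\hS)\le D_s$.

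\subsubsection{Implicit communication}
Cuff and Zhao \cite[Theorem~4.1]{CZ} showed that an action sequence $A^n$ computed from a source $X^n$, and a sequence $B^n$ computed from $A^n$, can have a given joint empirical distribution with the source exactly when $I(X;A,B)\le H(A)$. Combining their argument with that of \cite[Theorem~1]{PW} gives the next lemma. We use it as a tool and claim no novelty for it.

\begin{lemma}\label{lem:coding}
$R_c$ equals the minimum in \eqref{eq:R} under the additional constraint
\begin{equation}\label{eq:constraint}
I(X_1,X_2,Y;\hX_1,\hX_2,\hS)\le H(\hX_1,\hX_2).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coding}.
\end{proof}

In particular, $\Delta=0$ if some optimal channel in \eqref{eq:R} makes $\hS$ a function of $\hX_1$. The channels used for the binary sources in~\cite{Guo} have this form.

\subsubsection{Covering tasks}
Our examples have no background, that is, $|\cX_2|=|\hat\cX_2|=1$. In that case we write $X,\hX,T$ for $X_1,\hX_1,\hS$.

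Let $\cT$ be an indexed family of subsets of $\cX_1$ covering the support of $X$, and let $\deg(x)$ count the members containing $x$. In the \emph{covering task} of $\cT$, the variable $S$ is uniform over the members containing $X$, the labels are the members of $\cT$, and $d_s$ is Hamming distortion. Thus $d_s'(x,t)=1-\mathbf 1\{x\in t\}/\deg(x)$. We set $D_s=1-\bE[1/\deg(X)]$, the Bayes error. The semantic constraint then says exactly that
\[
X\in T\quad\text{almost surely}.
\]
The same constraint describes the task of producing a shortlist from $\cT$ that contains the observation.

\section{The Worst-Case Rate Penalty}\label{sec:main}
\subsection{Main Results}

\begin{theorem}\label{thm:alphabet}
Over Hamming instances with $|\cX_1|=N$ and $D_1=D$,
\[
\sup\Delta=\frac D2\log\frac{N}{\log N}+O(1).
\]
The $O(1)$ term is bounded by an absolute constant for all $N\ge2$ and $D\in[0,1]$, and by $3$ when $N\ge2^{64}$. The same holds if the supremum is restricted to instances with $R=0$, no background and Hamming $d_s$.
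\end{theorem}
\begin{proof}
See Section~\ref{sec:lists} for the lower bound and Appendix~\ref{app:alphabet} for the upper bound.
\end{proof}

We next ask how much side information a large penalty requires. For $a\ge0$ and $b>0$ define
\begin{equation}\label{eq:Gamma}
\Gamma(a,b)=\max_{0\le u\le\min\{a,b\}/2}\Big(u-\frac{u^2}{b-u}\Big),
\end{equation}
and put $\Gamma(a,0)=0$. The objective is jointly concave in $(u,b)$ and the constraints are linear, so $\Gamma$ is concave. It is also nondecreasing in each argument. The derivative of the objective is $2-b^2/(b-u)^2$. Hence the maximizer is $u^*=\min\{a/2,(1-1/\sqrt2)b\}$, and
\[
\Gamma(a,b)=\begin{cases}(3-2\sqrt2)\,b,& b\le(1+1/\sqrt2)\,a,\\[3pt]
\dfrac{a(b-a)}{2b-a},&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:entropy}
Every Hamming instance satisfies
\[
\Delta\le\Gamma\big(H(X_1),H(Y)\big)+h_b(D_1).
\]
Conversely, for all $a\ge1$ and $b>0$ there is a Hamming instance, with $D_1$ depending on $(a,b)$, such that $|\cX_1|\le2^a$, $|\cY|\le2^b$, $R=0$ and
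\[
\Delta\ge\Gamma(a,b)-\log\max\{1,b/a\}-5 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:entropy} for the upper bound and Section~\ref{sec:curves} for the example.
\end{proof}

\begin{corollary}\label{cor:const}
Every Hamming instance satisfies
\[
\Delta\le(3-2\sqrt2)H(Y)+1 .
\]
For each $D\in(0,1]$ there are Hamming instances with $D_1=D$, arbitrarily large $H(Y)$, and $\Delta\ge(3-2\sqrt2)H(Y)-7$.
\end{corollary}
\begin{proof}
The first claim follows from $\Gamma(a,b)\le(3-2\sqrt2)b$. The second is proved in Section~\ref{sec:curves}.
\end{proof}

Under Hamming distortion, a large penalty needs both side information and many labels.

\begin{theorem}\label{thm:bounded}
Fix $D\in[0,1]$, and consider Hamming instances with $D_1=D$ and any $N$.
\begin{enumerate}[(i)]
\item Over those with constant $Y$, $\sup\Delta=h_b(D)$.
\item Over those with $|\hat\cS|\le N$, $h_b(D)\le\sup\Delta\le2h_b(D)$.
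\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (i) is Theorem~\ref{thm:entropy} with $H(Y)=0$, and that in (ii) is proved in Appendix~\ref{app:labels}. Both lower bounds come from Section~\ref{sec:nosi-ham}.
\end{proof}

\begin{theorem}\label{thm:general}
Over all instances with $|\cX_1|=N$, where $d_1$ is subject only to \eqref{eq:standing},
\[
\sup\Delta=\log\frac N{\log N}+O(1).
\]
The same holds if the supremum is restricted to instances with constant $Y$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:nosi-gen} and Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
Our examples put $D_s$ at the Bayes error. By compactness, the minimum in Lemma~\ref{lem:coding} is lower semicontinuous in $D_s$, while $R$ is nonincreasing. Each example therefore keeps nearly all of its penalty for slightly larger $D_s$.
\end{remark}

\subsection{Repairing a Test Channel}
Each upper bound modifies an optimal channel of \eqref{eq:R} until it satisfies \eqref{eq:constraint}. A \emph{design} is a joint law of $(X,Y,\hX,T)$ on $\cX_1\times\cY\times\cX_1\times\hat\cS$. Write $V=(\hX,T)$. For a new channel from $(X,Y)$ to $V'=(\hX',T')$, define
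\begin{align*}
\text{cost}&=H(X|Y,V)-H(X|Y,V'),\\
\text{slack}&=H(\hX')-I(X,Y;V').
\end{align*}
The cost is the increase in rate. It is convex in the new channel, and the slack is concave. The new channel is a \emph{$D$-repair} if its slack is nonnegative, $\bE d_1(X,\hX')\le D$, and $\bE d_s'(X,T')\le\bE d_s'(X,T)$. For example, the \emph{lossless repair} $V'=(X,s^*(X))$ is a $0$-repair of cost $H(X|Y,V)\le\ell$.

The first lemma removes the background.

\begin{lemma}\label{lem:background}
Fix an optimal channel in \eqref{eq:R} and put $C=\hX_2$. Suppose that for each value $c$, the law of $(X_1,Y,\hX_1,\hS)$ given $C=c$ has a $D_c$-repair of cost at most $\Delta_c$, and that $\sum_cp(c)D_c\le D_1$. Then $\Delta\le\sum_cp(c)\Delta_c$.
\end{lemma}
\begin{proof}
Keep $C$, and generate $V'$ from $(X_1,Y,C)$ by the repairs. All three distortion constraints hold. So does \eqref{eq:constraint}, since
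\begin{align*}
I(X_1,X_2,Y;C,V')&\le H(C)+I(X_1,Y;V'|C)\\
&\le H(C)+H(\hX'|C).
\end{align*}
The new rate is $I(X_1,X_2;C|Y)+I(X_1;V'|Y,C)$, whereas $R\ge I(X_1,X_2;C|Y)+I(X_1;V|Y,C)$. Subtract and apply Lemma~\ref{lem:coding}.
\end{proof}

For a Hamming instance we can choose $D_c\in[P(\hX_1\ne X_1|C=c),1]$ with mean exactly $D_1$, and we always do so.

The second lemma hides the label in the positions where the reconstruction is allowed to be wrong. A \emph{flagged description} is a random variable $U$, jointly distributed with $(X,Y)$, that equals either $(0,X)$ or $(1,t)$ for some label $t$. Its first entry is its flag $E$. Its label $T_U$ is $s^*(X)$ in the first case and $t$ in the second.

\begin{lemma}\label{lem:flag}
Let $d_1$ be Hamming distortion. Suppose that a flagged description satisfies $P(E=1)\le D$, $\bE d_s'(X,T_U)\le\bE d_s'(X,T)$, and
\begin{equation}\label{eq:budget}
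I(Y;U|X)\le H(X|U).
\end{equation}
Then the design has a $D$-repair of cost at most $H(X|Y,V)-H(X|Y,U)$.
\end{lemma}
\begin{proof}
Put $T'=T_U$. Let $\hX'=X$ if $E=0$, and let $\hX'$ be a fresh sample from $p(x|E=1)$ if $E=1$. Then $V'$ is generated from $U$ alone, which gives the bound on the cost. Also $\hX'$ has the law of $X$, as in coding with perfect perceptual quality~\cite{BM}. Hence
\[
I(X,Y;V')\le I(X;U)+I(Y;U|X)\le H(X)=H(\hX').\qedhere
\]
\end{proof}

The third lemma produces the $\log\log N$ term. It replaces a label by an equally accurate one that carries limited information about $Y$, at a controlled cost in rate.

\begin{lemma}\label{lem:coupling}
Let $X$ take values in an $N$-letter alphabet, let $Y$ and $T$ be finite, and suppose that $\bE\,p(X|Y,T)\le1/\ell$. Then there is a channel $p(t'|x,y)$ such that $(X,T')$ has the law of $(X,T)$, and
\begin{align*}
I(Y;T'|X)&\le\ell/3,\\
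H(X|Y,T')&\ge H(X|Y,T)-\Lambda/2-1 .
\end{align*}
\end{lemma}
\begin{proof}
We hide $X$ in a list of samples from its posterior and redraw the label from the list alone. The redrawing is the conditionally independent copy of Zhang and Yeung~\cite{ZY}. Appendix~\ref{app:coupling} has the details.
\end{proof}

\section{Case Study: Random Shortlists}\label{sec:lists}
This section proves the lower bound in Theorem~\ref{thm:alphabet}. If $\ell<64$ then $D\Lambda/2<32$, and if $D<1/\ell$ then $D\Lambda/2<1$. In these cases a constant source suffices. So assume $\ell\ge64$ and $D\ge1/\ell$.

Split $\cX_1$ into a set $\cA$ of size $N_0=\lfloor N/2\rfloor$ and its complement $\cB$. Put $k=\lfloor\sqrt{N_0\ell}\rfloor$, so that $\frac12\sqrt{N\ell}\le k\le N_0$. Use the covering task of the family consisting of all $k$-subsets of $\cA$ and all singletons in $\cB$. With probability $D$, let $Y$ be a uniform $k$-subset of $\cA$. Otherwise let it be a uniform singleton in $\cB$. Given $Y$, let $X$ be uniform in $Y$.

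In the direct model the decoder outputs $T=Y$ and any element $\hX$ of $Y$. Then $P(\hX\ne X)\le D$, so $R=0$.

Now take any channel feasible in Lemma~\ref{lem:coding}, and let $B=\mathbf 1\{Y\subseteq\cA\}$. Since $X\in T$, we have $T=Y$ when $B=0$, and $T$ is a $k$-subset of $\cA$ when $B=1$. By \eqref{eq:constraint},
\[
\ell\ge I(Y;T)\ge(1-D)(\ell-1)+D\,I(Y;T|B=1).
\]
Thus $I(Y;T|B=1)\le\ell+1/D\le2\ell$. For each fixed $k$-subset $t$ of $\cA$,
\begin{align*}
\bE\big[2^{|Y\cap t|}\,\big|\,B=1\big]&=\sum_{A\subseteq t}P(A\subseteq Y|B=1)\\
&\le(1+k/N_0)^k\le e^{\ell}.
\end{align*}
Apply the Donsker--Varadhan inequality $\bE_Pf\le D_{\rm KL}(P\|Q)+\log\bE_Q2^f$, where $P$ is the law of $(Y,T)$ given $B=1$ and $Q$ is the product of its marginals. It gives
\[
\bE\big[\,|Y\cap T|\,\big|\,B=1\big]\le2\ell+\ell\log e\le4\ell .
\]
Since $X\in Y\cap T$, Jensen's inequality yields $H(X|Y,T,B=1)\le\log(4\ell)$. The rate of the channel is therefore at least
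\[
I(X;T|Y)\ge D\log\frac{k}{4\ell}\ge D\Big(\frac\Lambda2-3\Big).
\]
Hence $\Delta=R_c\ge D\Lambda/2-3$.

\section{Case Study: Points on Polynomial Curves}\label{sec:curves}
Random subsets have very large entropy. For Theorem~\ref{thm:entropy} we replace them by graphs of Reed--Solomon codewords, which are few and have small intersections. Incident points and curves are a familiar source of extremal examples in information theory; see~\cite{Muchnik,KR}.

\subsection{The Example for Theorem~\ref{thm:entropy}}
Let $u^*$ be the maximizer in \eqref{eq:Gamma} and put $w^*=b-u^*$. Then $\Gamma(a,b)=u^*-(u^*)^2/w^*$ and $w^*\ge(1+\sqrt2)u^*$. If $u^*<1$, the claimed bound is negative and a constant source suffices. Otherwise put
\[
u=\lfloor u^*\rfloor,\quad w=\lfloor b\rfloor-u,\quad q=2^u,\quad r=\lceil w/u\rceil .
\]
Note that $w\ge w^*-1\ge\sqrt2\,u^*$.

Choose $2^w$ of the $q^r$ polynomials over $\mathbb F_q$ with degree at most $r$ and zero constant term, and add every constant to each of them. Let $\cT$ be the family of graphs of these $2^{u+w}$ polynomials in $\cX_1=\mathbb F_q^2$, indexed by the polynomials. Each curve has $q$ points, each point lies on $2^w$ curves, and two different curves share at most $r$ points.

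Let $Y$ be uniform on $\cT$ and let $X$ be uniform on $Y$. Then $|\cX_1|\le2^a$ and $|\cY|\le2^b$. Use the covering task of $\cT$ with $D_1=1-1/q$. As before, $T=Y$ shows that $R=0$.

Let $T\in\cT$ contain $X$ and satisfy $I(X,Y;T)\le2u+\sigma$ for some $\sigma\ge0$. Put $\beta=P(T=Y)$. The point $X$ is uniform on $\mathbb F_q^2$ and lies on $T$, so $I(X;T)\ge u$. Given $X$, the curve $Y$ is uniform on $2^w$ values, so Fano's inequality gives $I(Y;T|X)\ge\beta w-1$. Hence $\beta\le(u+1+\sigma)/w$. When $T\ne Y$, at most $r$ values of $X$ are possible. Using $u\le w$, we get
\begin{align*}
I(X;T|Y)&\ge u-\beta u-\log r\\
&\ge u-\frac{u(u+1)}{w}-\log r-\sigma .
\end{align*}
We bound the terms in turn. First, $u\ge u^*-1$. Second,
\begin{align*}
\frac{u(u+1)}w&\le\frac{u^*(u^*+1)}{w^*-1}\\
&=\frac{(u^*)^2}{w^*}+\frac{u^*}{w^*-1}\Big(1+\frac{u^*}{w^*}\Big)\le\frac{(u^*)^2}{w^*}+1 .
\end{align*}
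Third, $r\le b/u\le2b/u^*\le8\max\{1,b/a\}$. Together these give
\begin{equation}\label{eq:curves}
I(X;T|Y)\ge\Gamma(a,b)-\log\max\{1,b/a\}-5-\sigma .
\end{equation}
Every channel satisfying \eqref{eq:constraint} has $I(X,Y;T)\le\log|\cX_1|=2u$. So \eqref{eq:curves} with $\sigma=0$ proves the lower bound.

\subsection{The Example for Corollary~\ref{cor:const}}
Take $a=b$ large, so that $\Gamma(a,b)=(3-2\sqrt2)b$. Add $q^2$ new letters to $\cX_1$, and add their singletons to $\cT$. With probability $D$, set $B=1$ and draw $(X,Y)$ as above. Otherwise set $B=0$, let $Y$ be a blank symbol, and let $X$ be uniform on the new letters. Then $D\lfloor b\rfloor\le H(Y)\le Db+1$.

Let $D_1=D$. Describing $X$ exactly when $B=0$, and taking $T=Y$ when $B=1$, shows that $R\le2u(1-D)$. In any channel feasible in Lemma~\ref{lem:coding}, $T$ determines $X$ when $B=0$. Therefore
\[
2u+1\ge I(X,Y;T)\ge2u(1-D)+D\,I(X,Y;T|B=1).
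\]
So \eqref{eq:curves} applies given $B=1$, with $\sigma=1/D$. The rate is at least $2u(1-D)+D\,I(X;T|Y,B=1)$, whence
\[
\Delta\ge(3-2\sqrt2)Db-6\ge(3-2\sqrt2)H(Y)-7 .
\]

\section{Case Study: Sources without Side Information}\label{sec:nosi}
In this section $Y$ is constant, and $\cX_1$ contains a letter $0$ and the set $[1:M]\times[1:L]$. When $X\neq0$, its first coordinate $J$ is its class.

\subsection{Hamming Distortion}\label{sec:nosi-ham}
We prove the lower bounds in Theorem~\ref{thm:bounded}. They are trivial for $D\in\{0,1\}$, so fix $D\in(0,1)$. Put $M=2^L$ and let $L\to\infty$. Let $X=0$ with probability $1-D$, and let $X$ be uniform on $[1:M]\times[1:L]$ otherwise. Put $B=\mathbf 1\{X\ne0\}$. Use the covering task of the $M\le N$ sets $\{0\}\cup(\{j\}\times[1:L])$, which requires $T=J$ when $B=1$.

Taking $\hX=0$, with $T$ uniform when $B=0$, shows that $R\le D\log M$. For an optimal channel in Lemma~\ref{lem:coding}, the chain rule gives
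\begin{equation}\label{eq:nosi}
R_c\ge I(B;\hX)+D\log M+D\,I(X;\hX|J,B=1).
\end{equation}
Let $\beta=P(\hX=X,B=1)$. By Fano's inequality, the last term of \eqref{eq:nosi} is at least $\beta\log L-1$. Theorem~\ref{thm:entropy} gives $\Delta\le1$, so $\beta\le2/\log L$. The Hamming distortion equals $P(B=0,\hX\ne0)+D-\beta$ and is at most $D$. Hence
\[
P(B=0,\hX\ne0)\le\beta\to0 .
\]
On the other hand, \eqref{eq:constraint} and \eqref{eq:nosi} give
\[
D\log M\le H(\hX)\le1+P(\hX\ne0)\log(ML),
\]
so $P(\hX\ne0)\ge D-o(1)$. Since $P(B=1)=D$, it follows that $\mathbf 1\{\hX\ne0\}=B$ with probability tending to one. Thus $I(B;\hX)\to h_b(D)$, and \eqref{eq:nosi} yields $\Delta\ge h_b(D)-o(1)$.

\subsection{Erasure Distortion}\label{sec:nosi-gen}
We prove the lower bound in Theorem~\ref{thm:general}, for which we may assume $\ell\ge64$. Put $M=\lceil\ell\rceil$ and $L=\lfloor(N-1)/M\rfloor\ge N/(2\ell)$. Let $X$ be uniform on $[1:M]\times[1:L]$. Use the covering task of the classes, so that $T=J$. For $\hat x\ne x$, let $d_1(x,\hat x)$ equal $1$ if $\hat x=0$ and $K$ otherwise. With $D_1=1$, the choice $\hX=0$ shows that $R\le\log M$.

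Let $K\to\infty$ along a sequence on which optimal channels in Lemma~\ref{lem:coding} converge. The limit satisfies \eqref{eq:constraint}, and has $T=J$ and $\hX\in\{0,X\}$. Put $E=\mathbf 1\{\hX=0\}$ and $\pi=P(E=1)$. Constraint \eqref{eq:constraint} reads $H(J|\hX)\le H(\hX|X)$, so
\[
\pi H(J|E=1)\le H(E|X)\le h_b(\pi)-I(E;J).
\]
Also $I(E;J)\ge\pi\big(\log M-H(J|E=1)\big)$. Adding the two gives $\pi\log M\le h_b(\pi)\le\pi\log(e/\pi)$, so $\pi\le e/M$. The rate of the limit channel is at least $\log(ML)-\pi\log L$. Therefore
\[
\sup_K\Delta\ge(1-e/M)\log L\ge\log L-e\ge\Lambda-4 .
\]

\section{Numerical Results}\label{sec:num}
An $8\times8$ block of $8$-bit pixels has $N=2^{512}$ values, for which $\Lambda=503$. Table~\ref{tab} evaluates Theorems~\ref{thm:alphabet} and~\ref{thm:bounded} at this size. The entries are worst cases over sources and tasks, and are not estimates for natural video.

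\begin{table}[h]
\centering
\caption{Worst-case penalty in bits, Hamming $d_1$, $N=2^{512}$}
\label{tab}
\begin{tabular}{c|ccc}
$D_1$ & all instances & constant $Y$ & $|\hat\cS|\le N$\\ \hline
$0.05$ & $9.5$ to $15.6$ & $\le0.29$ & $\le0.58$\\
$0.1$ & $22.1$ to $28.2$ & $\le0.47$ & $\le0.94$\\
$0.5$ & $122.7$ to $128.8$ & $\le1$ & $\le2$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
We have found how far the rate-distortion function of~\cite{Guo} extends, on finite alphabets, to a classifier that sees only the reconstruction. Under Hamming distortion it is accurate to one bit without side information, and to two bits when there are no more labels than source letters. Otherwise it can be too small by $\frac D2\log\frac N{\log N}+O(1)$ bits, and by no more. Two questions remain: the exact constant in Theorem~\ref{thm:bounded}(ii), and the logarithmic gap in Theorem~\ref{thm:entropy} when $b/a$ is large.

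\appendices
\section{Proof of Lemma~\ref{lem:coding}}\label{app:coding}
In this appendix only, $X=(X_1,X_2)$, $\hX=(\hX_1,\hX_2)$ and $V=(\hX,\hS)$. The subscript $i$ denotes time.

For the converse, take a code of rate $\rho$. The sequence $V^n$ is a function of $(W,Y^n)$, and also a function of $\hX^n$. Since the source is memoryless,
\begin{align*}
n\rho&\ge I(X^n;V^n|Y^n)\ge\textstyle\sum_iI(X_i;V_i|Y_i),\\
\textstyle\sum_iH(\hX_i)&\ge I(X^n,Y^n;V^n)\ge\textstyle\sum_iI(X_i,Y_i;V_i).
\end{align*}
Average the $n$ channels $p(v_i|x_i,y_i)$. By convexity of mutual information and concavity of entropy, the average satisfies \eqref{eq:constraint} and has rate at most $\rho$. It has the same expected distortions as the code, because the Markov chain lets us replace $d_s$ by $d_s'$. A limit point along a sequence of codes proves the converse.

For achievability, first suppose that \eqref{eq:constraint} is strict. Fix $\eta>0$ with $\rho:=I(X,Y;V)+\eta<H(\hX)-\eta$. Draw $\lceil2^{n\rho}\rceil$ independent codewords, each i.i.d.\ from $p(v)$. We use typicality as in \cite[Chs.~2--3]{EK}, with a parameter that is small compared with $\eta$.

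The encoder selects the first codeword jointly typical with $(X^n,Y^n)$. By the covering lemma, one exists with probability tending to one. The encoder and decoder both know the list of codewords jointly typical with $Y^n$. Its expected size is at most $\lceil2^{n\rho}\rceil2^{-n(I(Y;V)-\eta)}$, so with probability tending to one its size is at most $2^{n(I(X;V|Y)+3\eta)}$. The encoder sends the position of its codeword in this list, and the decoder outputs the $\hX$-part. The classifier outputs the $\hS$-part of the first codeword with that $\hX$-part.

The classifier can err only if some other codeword $j$ shares the $\hX$-part of the selected one. The selected codeword is then the first jointly typical one among those other than $j$, and that codeword is independent of codeword $j$. So for each $j$ this event has probability at most $2^{-n(H(\hX)-\eta)}$, and the union bound tends to zero. Some codebook therefore has vanishing failure probability. As the distortion measures are bounded, its distortions are arbitrarily close to those of the test channel.

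If \eqref{eq:constraint} holds with equality, mix the channel, with a small weight, with one that outputs an independent uniform $\hX$ and a constant $\hS$. By concavity of $H(\hX)-I(X,Y;V)$ and $N\ge2$, the constraint becomes strict. Letting this weight, $\eta$ and the typicality parameter tend to zero slowly with $n$ completes the proof.

\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}
Put
\[
\kappa=H(X|Y,T),\quad \tau=\kappa-\Lambda/2,\quad \delta=\ell-2\kappa=\log\ell-2\tau .
\]
For $m\ge1$, let $Z=(X^{(1)},\dots,X^{(m)})$ have coordinates that are conditionally i.i.d.\ from $p(x|Y,T)$ given $(Y,T)$, with $X^{(1)}=X$. Draw $T_m$ from $p(t|Z)$, independently of $(Y,T)$ given $Z$. Then $(Z,T_m)$ has the law of $(Z,T)$, so $(X,T_m)$ has the law of $(X,T)$. The law of $(Z,Y,T_m)$ is invariant under permutations of the coordinates of $Z$. Let $g_m=H(X|Y,T_m)$. We need three estimates.

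First, the Markov chain $Y-Z-T_m$ gives
\begin{align}
I(Y;T_m|X)&=I(Y;Z|X)-I(Y;Z|X,T_m)\nonumber\\
&=H(Z|X)-H(Z|X,Y)\nonumber\\
&\quad-H(Z|X,T_m)+H(Z|X,Y,T_m)\nonumber\\
&\le(m-1)(\delta+g_m).\label{eq:leak}
\end{align}
Indeed, the first entropy is at most $(m-1)\ell$, and the last is at most $(m-1)g_m$ by symmetry. The middle two are $H(Z|X,Y)$ and $H(Z|X,T_m)=H(Z|X,T)$, and each is at least $H(Z|X,Y,T)=(m-1)\kappa$.

Second, let $\nu$ be the number of coordinates of $Z$ equal to $X$. Given $Y$, $T_m$ and the multiset of coordinates of $Z$, symmetry makes $X$ a uniform pick from that multiset. Hence $g_m\ge\bE\log(m/\nu)\ge\log m-\log\bE\nu$. Since $\bE\nu=1+(m-1)\bE\,p(X|Y,T)$, we obtain
\begin{equation}\label{eq:hide}
g_m\ge\log m-1\quad\text{whenever }m-1\le\ell .
\end{equation}

Third, the chain $Y-X-T_1$ gives $I(Y;T_1|X)=0$ and
\[
\kappa-g_1\le I(X;T_1|Y)\le I(X;T_1)=I(X;T)\le\ell-\kappa .
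\]
That is,
\begin{equation}\label{eq:base}
\delta+g_1\ge0 .
\end{equation}

If $g_1\ge\tau-1$, then $T'=T_1$ proves the lemma. Otherwise put
\[
\xi=\delta+\tau-1=\log\ell-\tau-1,
\]
which is positive by \eqref{eq:base}. Take $m=\lceil2^\tau\rceil$. Then $m-1\le2^\tau=\ell\,2^{-\xi-1}\le\ell$, so $g_m\ge\tau-1$ by \eqref{eq:hide}. Choose $\alpha\in(0,1]$ with
\[
\alpha g_m+(1-\alpha)g_1=\tau-1 .
\]
Let $T'$ be the output of the mixture of the channels from $(X,Y)$ to $T_m$ and to $T_1$, with weights $\alpha$ and $1-\alpha$. Then $(X,T')$ has the required law, and $H(X|Y,T')\ge\tau-1$ by concavity. By convexity, \eqref{eq:leak} and \eqref{eq:base},
\begin{align*}
I(Y;T'|X)&\le(m-1)\,\alpha(\delta+g_m)\\
&\le(m-1)\big[\alpha(\delta+g_m)+(1-\alpha)(\delta+g_1)\big]\\
&=(m-1)\,\xi\le\ell\,\xi\,2^{-\xi-1}\le\ell/3 .
\end{align*}
The last step uses $\xi2^{-\xi}\le1/(e\ln2)<2/3$.

\section{Proof of the Upper Bound in Theorem~\ref{thm:alphabet}}\label{app:alphabet}
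For $\ell<64$, the lossless repair and Lemma~\ref{lem:background} give $\Delta<64$. Let $\ell\ge64$, so that
\begin{equation}\label{eq:large}
2\log\ell\le\Lambda/2,\qquad \log(e\ell)+\ell/3\le\Lambda/2 .
\end{equation}
By Lemma~\ref{lem:background}, it suffices to show that every design with $P(\hX\ne X)\le D\le1$ has a $D$-repair of cost at most $D\Lambda/2+3$.

Let $E$ be the indicator of the event
\[
\hX\ne X\quad\text{and}\quad p(X|Y,T)\le\ell^{-2}.
\]
Put $\pi=P(E=1)\le D$ and $\kappa=H(X|Y,T,E=1)$, with $\kappa=0$ if $\pi=0$. Split the sample space into $\{\hX=X\}$, $\{E=1\}$ and the rest. On the first event, $V$ determines $X$. The third event has probability at most $D-\pi$, and on it $X$ has at most $\ell^2$ possible values given $(Y,T)$. Conditioning on which event occurs and using \eqref{eq:large}, we get
\begin{equation}\label{eq:split}
H(X|Y,V)\le\log3+(D-\pi)\Lambda/2+\pi\kappa .
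\end{equation}
If $\pi<1/\ell$ or $\kappa\le\Lambda/2$, then $\pi\kappa\le\pi\Lambda/2+1$, and the lossless repair is cheap enough.

Assume now that $\pi\ge1/\ell$ and $\kappa>\Lambda/2$. For $(y,t)$ with $P(E=1|y,t)>0$ and all $x$, the definition of $E$ gives $p(x|y,t,E=1)\le\ell^{-2}/P(E=1|y,t)$. Summing over these $(y,t)$,
\begin{align*}
\bE\big[p(X|Y,T,E=1)\,\big|\,E=1\big]&\le\ell^{-2}\sum_{y,t}\frac{p(y,t|E=1)}{P(E=1|y,t)}\\
&\le\frac1{\ell^2\pi}\le\frac1\ell .
\end{align*}
So Lemma~\ref{lem:coupling} applies to the law of $(X,Y,T)$ given $E=1$, and yields a label $T'$. Let $U=(0,X)$ when $E=0$, and $U=(1,T')$ when $E=1$.

The semantic distortion does not increase: on $E=0$ the label is optimal, and on $E=1$ its joint law with $X$ is unchanged. Using $h_b(\pi)\le\pi\log(e/\pi)\le\pi\log(e\ell)$ and \eqref{eq:large},
\begin{align*}
I(Y;U|X)&\le h_b(\pi)+\pi\ell/3\le\pi\Lambda/2\\
&\le\pi\kappa\le\pi H(X|T,E=1)=H(X|U).
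\end{align*}
Thus \eqref{eq:budget} holds. Finally, $H(X|Y,U)\ge\pi(\kappa-\Lambda/2-1)$. By Lemma~\ref{lem:flag} and \eqref{eq:split}, there is a $D$-repair of cost at most $D\Lambda/2+\log3+1$.

\section{Proof of the Upper Bound in Theorem~\ref{thm:entropy}}\label{app:entropy}
Take a design with $P(\hX\ne X)\le D\le1$. Using extra randomness if needed, choose a binary $E$ with $P(E=1)=D$ such that $\hX=X$ whenever $E=0$. Let $U_1=(0,X)$ when $E=0$, and $U_1=(1,T)$ when $E=1$. Its label is no worse than $T$. Since $U_1$ is a function of $(V,E)$,
\begin{equation}\label{eq:flagcost}
H(X|Y,V)\le h_b(D)+H(X|Y,U_1).
\end{equation}
Draw $U_0$ from the conditional law of $U_1$ given $X$, independently of $Y$ given $X$. Any mixture of the two channels has the same joint law with $X$ as $U_1$. It therefore meets all conditions of Lemma~\ref{lem:flag}, except possibly \eqref{eq:budget}. Put
\begin{gather*}
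u=H(X|Y,U_1)-H(X|Y,U_0),\\
v=H(X|U_1),\qquad w=I(Y;U_1|X).
\end{gather*}
Clearly $u\le v$. Since $I(X;U_0|Y)\le I(X;U_0)=I(X;U_1)$, we also have
\[
u\le I(X;U_1)-I(X;U_1|Y)=I(Y;U_1)-w .
\]
The middle expression is at most $H(X)-v$, and the last is at most $H(Y)-w$. Hence
\[
2u\le H(X),\qquad u+w\le H(Y).
\]

If $u\le0$, use $U_0$. If $w\le v$, use $U_1$. In both cases \eqref{eq:budget} holds, and the cost is at most $h_b(D)$ by \eqref{eq:flagcost}.

Otherwise $0<u\le v<w$, and so $2u\le H(Y)$. Let $U$ be the output of the mixture with weight $u/w$ on $U_1$. By convexity $I(Y;U|X)\le u\le v=H(X|U)$, which is \eqref{eq:budget}. By concavity and \eqref{eq:flagcost}, the cost is at most
\begin{align*}
h_b(D)+\Big(1-\frac uw\Big)u&\le h_b(D)+u-\frac{u^2}{H(Y)-u}\\
&\le h_b(D)+\Gamma\big(H(X),H(Y)\big).
\end{align*}

Apply this to each design in Lemma~\ref{lem:background}. Concavity of $h_b$ and $\Gamma$ gives $\Delta\le h_b(D_1)+\Gamma(H(X_1|C),H(Y|C))$. Monotonicity of $\Gamma$ finishes the proof.

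\section{Proof of the Upper Bound in Theorem~\ref{thm:bounded}(ii)}\label{app:labels}
Take a design, $E$ and $U_1$ as in Appendix~\ref{app:entropy}. Put $h=h_b(D)$ and $v=H(X|U_1)=D\,H(X|T,E=1)$. By \eqref{eq:flagcost}, every new channel has cost at most $h+v$. If $v\le h$, the lossless repair has cost at most $2h$.

Let $v>h$, and consider two channels. Both output $(X,s^*(X))$ when $E=0$, and both output an independent uniform $\hX'$ when $E=1$. On $E=1$, the first keeps $T'=T$, while the second redraws $T'$ from $p(t|X,E=1)$. Both meet the distortion conditions of a $D$-repair, and for both
\begin{align*}
H(\hX')&\ge(1-D)H(X|E=0)+D\ell,\\
I(X,Y;V')&\le h+(1-D)H(X|E=0)\\
&\quad+D\,I(X,Y;T'|E=1).
\end{align*}
The first channel has slack at least $-h$, because $|\hat\cS|\le N$. It is generated from $U_1$, so its cost is at most $h$. For the second, the last term equals $D\,I(X;T|E=1)\le D\ell-v$, so its slack is at least $v-h$.

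The mixture with weight $h/v$ on the second channel has nonnegative slack, and cost at most $h+(h/v)v=2h$. Lemma~\ref{lem:background} and concavity of $h_b$ give $\Delta\le2h_b(D_1)$.

\section{Proof of the Upper Bound in Theorem~\ref{thm:general}}\label{app:general}
Take any design, and put
\[
\theta=I(X;V),\quad \mu=\max_xp_X(x),\quad \epsilon=\max\{0,2^{-\theta}-\mu\}.
\]
With probability $1-\epsilon$, output $V'=(X,s^*(X))$. With probability $\epsilon$, draw $V'$ from $p(v|X)$, ignoring $Y$. Neither distortion increases, and by convexity
\[
I(X,Y;V')\le(1-\epsilon)H(X)+\epsilon\theta .
\]
The law of $\hX'$ is $p'=(1-\epsilon)p_X+\epsilon p_{\hX}$. If $\epsilon>0$, then $p'\le\mu+\epsilon=2^{-\theta}$ everywhere. Since cross-entropy is at least entropy,
\begin{align*}
H(\hX')&=(1-\epsilon)\bE\log\frac1{p'(X)}+\epsilon\,\bE\log\frac1{p'(\hX)}\\
&\ge(1-\epsilon)H(X)+\epsilon\theta .
\end{align*}
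The final bound is trivial if $\epsilon=0$. So the channel is a repair, with $D=\bE d_1(X,\hX)$. Its cost is at most
\[
(1-\epsilon)H(X|Y,V)+\epsilon\theta\le(1-\epsilon)H(X)-\theta+2\epsilon\theta .
\]
Now $H(X)\le1+(1-\mu)\ell$. Since $\epsilon+\mu\ge2^{-\theta}$, we have $(1-\epsilon)(1-\mu)\le1-2^{-\theta-1}$. Also $\epsilon\theta\le\theta2^{-\theta}\le1$. The cost is therefore at most
\[
\ell+3-\big(\ell\,2^{-\theta-1}+\theta\big)\le\ell-\log\ell+4,
\]
where we used $z\ge\log z$ with $z=\ell\,2^{-\theta-1}$. Lemma~\ref{lem:background} gives $\Delta\le\Lambda+4$.

\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part~4, 1959.
\bibitem{Gray} R.~M. Gray, ``A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
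\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{Zamir} R.~Zamir, ``The rate loss in the Wyner--Ziv problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{Wits} H.~S. Witsenhausen, ``Indirect rate distortion problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.
\bibitem{LZP} J.~Liu, W.~Zhang, and H.~V. Poor, ``A rate-distortion framework for characterizing semantic information,'' arXiv:2105.04278, 2021.
\bibitem{SK} P.~A. Stavrou and M.~Kountouris, ``The role of fidelity in goal-oriented semantic communication: A rate distortion approach,'' \emph{IEEE Trans. Commun.}, vol.~71, 2023.
\bibitem{Guo} T.~Guo, Y.~Wang, J.~Han, H.~Wu, B.~Bai, and W.~Han, ``Semantic compression with side information: A rate-distortion perspective,'' arXiv:2208.06094, 2022.
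\bibitem{Guo2} T.~Guo, Z.~Song, H.~Wu, and Y.~Li, ``Rate--distortion limits for task-oriented compression with side information,'' journal article.
\bibitem{Harell} A.~Harell et al., ``Rate-distortion theory in coding for machines and its applications,'' arXiv:2305.17295, 2023.
\bibitem{WWMZ} Y.~Wang, Y.~Wu, S.~Ma, and Y.-J.~A. Zhang, ``Lossy compression with data, perception, and classification constraints,'' arXiv:2405.04144, 2024.
\bibitem{LAUY} S.~Liyanaarachchi, S.~Akkoc, S.~Ulukus, and A.~Yener, ``The hidden perception constraint in task-aware compression,'' arXiv:2609.35684, 2026.
\bibitem{GHN} O.~Gossner, P.~Hern\'andez, and A.~Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol.~74, 2006.
\bibitem{CZ} P.~Cuff and L.~Zhao, ``Coordination using implicit communication,'' arXiv:1108.3652, 2011.
\bibitem{PW} H.~Permuter and T.~Weissman, ``Cascade and triangular source coding with side information at the first two nodes,'' arXiv:1001.1679, 2010.
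\bibitem{BM} Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{Muchnik} An.~A. Muchnik, ``On common information,'' \emph{Theoret. Comput. Sci.}, vol.~207, 1998.
\bibitem{KR} T.~Kaced and A.~Romashchenko, ``Conditional and unconditional information inequalities: An algebraic example,'' arXiv:1201.6398, 2012.
\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
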